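# Source-Channel Secrecy with an Unknown Order of Disclosure: Binary Sources and Very Noisy Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of a binary source over a wiretap channel is studied when the source is disclosed to the eavesdropper one symbol at a time, in an order the encoder does not know. The main channel is noiseless and binary, and secrecy is measured by Hamming distortion. The smallest source bias at which the eavesdropper can be held to its a priori distortion is determined in the limit of a very noisy eavesdropper channel. For a $\mathrm{Bern}(p)$ source and a binary symmetric channel with crossover probability $p_2\to\frac12$, the threshold for $(\frac12-p)/(\frac12-p_2)$ is $(\sqrt5-1)/2$. Superposition hybrid coding attains it against an adaptively chosen order, and no code does better against a uniformly random order. The threshold is $1/\sqrt2$ for the basic hybrid coding bound, $1$ for the operationally separate bound, and $0$ when the order is known.

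## I. Introduction

Secrecy over the wiretap channel [1] can be measured by the distortion that an eavesdropper incurs in estimating the source. This measure is fragile unless the past of the source is revealed to the eavesdropper as it estimates. Under such causal disclosure, the noiseless cipher system was solved by Cuff [2] and by Schieler and Cuff [3]. Their optimal codes leave the source essentially memoryless given the public message, so the order of disclosure plays no role.

For noisy channels, Schieler, Song, Cuff and Poor [4] gave an operationally separate scheme (Scheme O) and an upper bound. Song, Cuff and Poor [5] added basic and superposition hybrid coding (Schemes I and II). They left open whether Scheme II is strictly better than Scheme I, and they asked for nontrivial outer bounds. Gains from analog transmission also appear in the equivocation problem with side information [6].

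The model in [4], [5] lets the encoder know the order of disclosure. The random codes of [5] make no use of this knowledge, since they treat all positions alike. In this work, we ask whether knowing the order helps, and whether hybrid coding is the best one can do without it.

We answer both questions for the binary example of [4], [5], with any binary-input eavesdropper channel, in the limit where that channel is very noisy. Knowing the order does help. Without it, Scheme II attains the exact threshold for perfect secrecy, and Schemes I and O do not. The main contribution is the converse, which applies to all codes. It cannot follow from the outer bounds in [4], [5], because those also hold for a known order. We also show a strict loss from not knowing the order at the noise level $p_2=0.3$ used in [5], for a range of sources.

## II. Preliminaries

### A. Notation

Logarithms are natural, $h$ is the binary entropy function, and $x^-=\max\{-x,0\}$. The norm $\|\cdot\|$ is Euclidean, and $S_{\sim i}$ denotes a sequence with its $i$th entry removed. For $|x|\le1$ let $\varphi(x)=\ln2-h(\frac{1+x}2)$. Then $\varphi(x)=x^2/2+O(x^4)$ and
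$$x^2/2\le\varphi(x)\le|x|\ln2, \tag{1}$$
with equality on the right only at $0,\pm1$.

The source takes values $\pm1$, with $\mathbb P(S=-1)=p\in(0,\frac12)$ and mean $\mu=1-2p$. Given an observation $O$, let $m=\mathbb E[S|O]$. The least Hamming distortion is
$$d(S|O)=\tfrac12(1-\mathbb E|m|)=p-\mathbb E[m^-]\le\frac{H(S|O)}{2\ln2}. \tag{2}$$

### B. Standard Inequalities

Let $N$ be a standard Gaussian vector independent of a square-integrable vector $F$. By the I-MMSE formula [7], $I(F;\sqrt sF+N)$ has derivative $\frac12\mathrm{mmse}(s)$, which is nonincreasing in $s$. Hence
$$\tfrac s2\,\mathrm{mmse}(s)\le I(F;\sqrt sF+N)\le\tfrac s2\,\mathbb E\|F\|^2. \tag{3}$$
For a function $u\ge0$ and a fixed vector $y$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,u(N+y)\le e^{\|y\|^2/2}\big(\mathbb E\,u(N)^2\big)^{1/2}. \tag{4}$$
For any $\pm1$-valued sequence $S^k$, Pinsker's inequality and the chain rule give
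$$\sum_i\mathbb E\big(\mathbb E[S_i|O,O',S^{i-1}]-\mathbb E[S_i|O,S^{i-1}]\big)^2\le2I(S^k;O'|O). \tag{5}$$

### C. Soft-covering Lemma

**Lemma 1** ([8, Sec. VII]). *Fix $P_{UVW}$. Draw $e^{nR_1}$ sequences $u^n(m_1)$ i.i.d. from $P_U$, and for each of them draw $e^{nR_2}$ sequences $v^n(m_1,m_2)$ through $P_{V|U}$. Choose $(M_1,M_2)$ uniformly, and pass the selected pair through the memoryless channel $P_{W|UV}$. If $R_2>I(V;W|U)$, the expected total variation distance between the law of $(M_1,W^n)$ and $e^{-nR_1}\prod_tP_{W|U}(w_t|u_t(m_1))$ tends to zero.*

Taking $U$ constant gives the single-layer form.

## III. Problem Setup and Previous Work

### A. Problem Setup

A possibly stochastic encoder maps the i.i.d. source $S^n$ to $X^n\in\{\pm1\}^n$. The legitimate receiver observes $X^n$ and must recover $S^n$ with vanishing Hamming distortion. The eavesdropper observes the output $Z^n$ of the memoryless channel
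$$P_{Z|X}(z|x)=Q(z)\big(1+\rho x\zeta(z)\big).$$
Here $Q$ is a positive distribution on a finite set, $\mathbb E_Q\zeta=0$ and $\mathbb E_Q\zeta^2=1$. Put
$$a=\min\{\max\zeta,\ \max(-\zeta)\},\qquad A=\max|\zeta|,$$
and assume $0<\rho<1/A$. Every binary-input channel with positive entries and distinct rows has this form. The binary symmetric channel (BSC) has $a=1$ and $\rho=1-2p_2$.

After observing $Z^n$, the eavesdropper estimates the source symbols one at a time. Each symbol is disclosed once it has been estimated. We consider three rules for the order:

- **Known:** the order is $1,\dots,n$, as in [4], [5].
- **Random:** the order is uniform, independent of everything else, and told only to the eavesdropper.
- **Adaptive:** the eavesdropper picks each next position using everything it has seen.

**Definition 1.** $D_K$, $D_R$ and $D_A$ are the largest values, over reliable code sequences, of the $\liminf$ of the eavesdropper's minimum average Hamming distortion under these three rules.

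Averaging over orders and relabeling positions shows that $D_A\le D_R\le D_K\le p$. As in [5], *perfect secrecy* means that the distortion equals $p$.

The very noisy limit is $\rho\to0$ with $Q$ and $\zeta$ fixed. It is taken after $n\to\infty$. Uniformly in $|x|\le1$,
$$\mathrm{KL}\big(Q(1+\rho x\zeta)\,\|\,Q\big)=\rho^2x^2/2+O(\rho^3). \tag{6}$$
Consequently, for every Markov chain $O-X-Z$,
$$I(X;Z|O)=\tfrac{\rho^2}2\mathbb E\,\mathrm{Var}(X|O)+O(\rho^3),\qquad H(X|Z)\le\ln2-\tfrac{\rho^2}2+O(\rho^3). \tag{7}$$

### B. Previous Results

With zero distortion at the legitimate receiver, Theorems 1–3 of [5] specialize as follows.

*Scheme O* guarantees $\eta p+(1-\eta)d(S|U_1)$. It requires $U_2-V_2-X-Z$ and
$$I(S;U_1)<I(U_2;X),\qquad H(S|U_1)<I(V_2;X|U_2,Z),$$
with $\eta=\min\{1,I(U_2;X|Z)/I(S;U_1)\}$.

*Scheme I* guarantees $\beta d(S|Z)+(1-\beta)d(S|U,Z)$. It requires that $S$ be a function of $(U,X)$ and that $I(U;S)<I(U;X)$, with $\beta=\min\{1,I(U;X|Z)/I(S;U|Z)\}$.

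*Scheme II*, with inner variable $(U,S,X)$ and with $X$ uniform and independent of $U$, guarantees at least $d(S|U,Z)$ if
$$H(S)+I(X;Z|S,U)<\ln2. \tag{8}$$

Let $D_O$ and $D_I$ be the suprema of the first two guarantees over all admissible distributions.

## IV. Main Results

We first state the threshold and prove achievability. We then compare it with Schemes O and I and with a known order. The converse comes last.

### A. The Perfect Secrecy Threshold

**Theorem 1.** *Fix $Q$, $\zeta$ and $\theta>0$, and let the source have mean $\mu=\theta\rho$. Let $\theta^*$ be the positive root of*
$$\theta^2+\theta/a=1.$$

1. *If $\theta>\theta^*$, then $D_A=D_R=p$ for all small $\rho$, and Scheme II achieves this.*
2. *If $\theta<\theta^*$, there is $c>0$ such that $D_A\le D_R\le p-c\rho^2$ for all small $\rho$.*

*For the BSC, $\theta^*=(\sqrt5-1)/2$.*

The equation has a simple interpretation. A symbol with bias $a\rho$ can be sent almost uncoded without changing the eavesdropper's best guess. The first code layer concentrates the source bias on a fraction $\theta/a$ of the positions, and these are sent in that way. Hiding the other positions takes randomization at rate $(1-\theta/a)\rho^2/2$. The spare capacity available for this is $\theta^2\rho^2/2$.

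### B. Proof of Achievability

We first show that (8) and $\mathbb E[S|U,Z]\ge0$ imply $D_A=p$, when $X$ is uniform and independent of $U$.

**Codebook generation.** Use Lemma 1 with $V=(S,X)$ and $W=(S,Z)$. By (8), we may choose
$$R_1>I(U;S),\quad R_2>H(S|U)+I(X;Z|S,U),\quad R_1+R_2<\ln2.$$
Under the *ideal law*, $M=(M_1,M_2)$ is uniform and $(S^n,X^n)=v^n(M)$.

**Encoder.** Draw $M$ from its ideal conditional law given $S^n$, and send $x^n(M)$. This is the likelihood encoder used in [5].

**Decoder.** Find the index $m$ with $x^n(m)=X^n$, and output $s^n(m)$.

**Analysis.** All approximations are in total variation, averaged over codebooks. By Lemma 1, the ideal law of $(M_1,S^n,Z^n)$ is close to a *reference law* in which $(S^n,Z^n)$ is memoryless given $u^n(M_1)$. Since $R_1>I(U;S)$, its source marginal is close to $P_S^n$. The actual law is therefore close to both. The words $x^n(m)$ are independent and uniform, so the decoding error vanishes. Fix codebooks for which all these errors vanish.

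Give $M_1$ to the eavesdropper. Under the reference law, the source symbols are independent given $(M_1,Z^n)$ and have nonnegative means. Guessing $+1$ is then optimal at every step of every adaptive order. Thus $D_A=p$.

Now let $\theta>\theta^*$. Swap the input labels if necessary so that $\min\zeta=-a$. Choose $w\in(0,1)$ with $1-\theta^2<w<\theta/a$. Let $\mathbb P(U=1)=w$ and $\mu_1=a\rho/(1+a\rho)$.

- Given $U=1$, set $S=+1$ with probability $\mu_1$, and $S=X$ otherwise.
- Given $U=0$, let $S$ be independent of $X$ with mean $(\mu-w\mu_1)/(1-w)\ge0$.

Then $\mathbb E[S|Z,U=1]=\mu_1+(1-\mu_1)\rho\zeta(Z)\ge0$. By (7), the left side of (8) is $\ln2-(\theta^2-1+w)\rho^2/2+O(\rho^3)$, so (8) holds for small $\rho$. ∎

### C. Scheme Comparison

**Theorem 2.** *Fix $Q$, $\zeta$ and $\theta>0$, and let $\mu=\theta\rho$ and $\theta_I=a/\sqrt{1+a^2}$. For all small $\rho$:*

1. *$D_I=p$ if $\theta>\theta_I$, and $D_I<p$ if $\theta<\theta_I$.*
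2. *$D_O=p$ if $\theta>1$, and $D_O<p$ if $\theta<1$.*

Since $\theta^*<\theta_I<1$, the guarantee of Scheme II can strictly exceed that of Scheme I. This answers the question in [5] for lossless transmission.

*Proof.* Put $c=\mathbb E[SX]$. Direct expansion gives
$$H(S|Z)=\ln2-(\theta^2+c^2)\rho^2/2+O(\rho^3). \tag{9}$$
If $\theta>\theta_I$, take $U=(S,X)$ with $X$ uniform and $\mathbb E[S|X]=\mu+cX$, where $c>0$ and $1-\theta^2<c^2<\min\{1,\theta^2/a^2\}$. With $\min\zeta=-a$, we get $d(S|Z)=p$. Also $H(S|Z)<H(X|Z)$, so $\beta=1$.

Now let $\theta<\theta_I$, and write $Q_{\min}=\min_zQ(z)$. For any admissible distribution,
$$p-d(S|U,Z)=\mathbb E\sum_zQ(z)\big(\mathbb E[S|U]+\rho\zeta(z)\mathbb E[SX|U]\big)^-.$$
Given $U$, the symbol $S$ is constant or equals $\pm X$. In each case the sum is at least $Q_{\min}(a\rho-\mathbb E[S|U])$. Hence $d(S|U,Z)\le p-Q_{\min}(a-\theta)\rho$.

Fix $c_0\in(\theta/a,\sqrt{1-\theta^2})$. If $|c|\ge c_0$, the same formula without $U$ gives $d(S|Z)\le p-Q_{\min}(ac_0-\theta)\rho$. If $|c|<c_0$, then $H(S|U,Z)\le H(X|U,Z)$, (7) and (9) give
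$$(1-\beta)\ln2\ge H(S|Z)-H(X|Z)\ge(1-\theta^2-c_0^2)\rho^2/2-O(\rho^3).$$
These bounds are uniform over the distribution, so $D_I<p$.

For Scheme O with $\theta>1$, take $U_1$ constant, $V_2=X$ uniform, and $U_2$ very weakly dependent on $X$.

For $\theta<1$, the constraints imply $H(S|U_1)<H(X|U_2,Z)$. Adding the first constraint gives $H(S)<\ln2-I(X;Z|U_2)$. By (7), $\mathbb E\,\mathrm{Var}(X|U_2)\le\theta^2+O(\rho)$. Therefore
$$H(S|U_1)\le H(X|U_2)\le\ln2-(1-\theta^2)/2+O(\rho),$$
and by (2), $d(S|U_1)$ is bounded away from $p$. Finally, $\eta I(S;U_1)\le I(U_2;X|Z)$ gives
$$(1-\eta)\ln2\ge H(S)-H(X|Z)\ge(1-\theta^2)\rho^2/2-O(\rho^3).$$
Thus $D_O<p$. ∎

The next lemma serves as a benchmark. It combines the source code of [2] with the use of one message to randomize another, as in secure multiplex coding [9].

**Lemma 2.** *Let $C=I(X;Z)$ for uniform $X$. Then $D_K\ge\min\{p,\frac12(1-C/\ln2)\}$. In particular, if $\mu=\theta\rho$ with $\theta>0$ fixed, then $D_K=p$ for small $\rho$.*

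*Proof.* Take $0<\epsilon<\min\{2p,1-C/\ln2\}$. Choose $U$ with $\mathbb E[S|U]\in\{0,\pm1\}$, the value $0$ having probability $\epsilon$. Then $d(S|U)=\epsilon/2$. There are rates with $R_2>H(S|U)$, $R_1>\max\{I(S;U),C\}$ and $R_1+R_2<\ln2$.

Split the source into $L$ blocks. Encode block $\ell$ into $(M_1^\ell,M_2^\ell)$ by the likelihood encoder, using Lemma 1 with $V=W=S$. Split the channel uses into blocks $0,\dots,L$. In channel block $\ell$, send a uniformly drawn codeword indexed by $(M_2^\ell,M_1^{\ell+1})$, with uniform dummy indices at the two ends. For large fixed $L$, decoding is reliable.

Under the ideal law, all indices are independent and uniform. During source block $\ell$, give the eavesdropper $M_1^\ell$ and all earlier indices. Only channel block $\ell$ is then relevant to $M_2^\ell$. Since $R_1>C$, Lemma 1 makes its output asymptotically independent of $M_2^\ell$. The source block is asymptotically memoryless given $M_1^\ell$, so the distortion is at least $\epsilon/2-o(1)$. ∎

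### D. The Outer Bound

Below $\theta=1$, every code must leak information. The next theorem limits how much can leak without changing the eavesdropper's best guesses.

**Theorem 3.** *Fix $Q$, $\zeta$ and $\theta>0$. Consider a sequence of Markov chains $S^k-X^n-Z^n$ with $\rho\to0$, $n\to\infty$ and $k\le n$, where $S^k$ is i.i.d. with mean $\theta\rho$ and $Z^n$ is the channel output. Let $m_i=\mathbb E[S_i|Z^n,S_{\sim i}]$. If*
$$H(X^n)=n\ln2-o(n),\qquad\sum_i\mathbb E[m_i^-]=o(\rho n), \tag{10}$$
*then $I(S^k;Z^n)\le(\theta/a+o(1))\,n\rho^2/2$.*

*Proof of Theorem 1, part 2.* Suppose $p-D_R=o(\rho^2)$ along a sequence $\rho\to0$. For each $\rho$, choose a code with $n\ge\rho^{-3}$, random-order distortion $p-\gamma$ where $\gamma=o(\rho^2)$, and $H(S^n|X^n)\le\rho^3n$. The last condition can be met by Fano's inequality. Then $H(X^n)=n\ln2-o(n)$, and by (7),
$$I(S^n;Z^n)\ge nH(S)-H(X^n|Z^n)-\rho^3n\ge(1-\theta^2-o(1))\,n\rho^2/2.$$

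Let $\delta_t$ be the expected negative part of the posterior mean at step $t$. By (2), $\sum_t\delta_t=n\gamma$. By symmetry of the order and Jensen's inequality, $\delta_t$ is nondecreasing.

Choose $u=o(\rho)$ such that $\gamma=o(u\rho)$ and $k=(1-u)n$ is an integer. Then $\delta_k\le\gamma/u=o(\rho)$. Let $\mathcal A$ be the set of the first $k$ positions disclosed. By (1), (2) and the chain rule,
$$I(S^n;Z^n)-I(S_{\mathcal A};Z^n|\mathcal A)\le\sum_{t>k}(\mu+2\delta_t)=o(\rho^2n).$$

For the source $S_{\mathcal A}$, the sum in (10) has mean $k\delta_k=o(\rho n)$ over $\mathcal A$. By Markov's inequality, it is $o(\rho n)$ for a fraction $1-o(1)$ of the sets. Every set has leakage at most $I(X^n;Z^n)=O(\rho^2n)$. Hence some set satisfies (10) and has leakage at least $(1-\theta^2-o(1))n\rho^2/2$. Theorem 3 gives $1-\theta^2\le\theta/a$, that is, $\theta\ge\theta^*$. ∎

### E. Proof of Theorem 3

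The leakage is controlled by the conditional mean of $X^n$ given the source and some of the outputs. As in the Efron–Stein inequality, we bound this mean by its changes under single source flips. The large entries of such a change have total size at most $\theta/a$. The small entries are shown not to matter, by means of a weak Gaussian observation. Adding a weak observation to remove low-dimensional structure is an idea familiar from [10].

Write $S=S^k$. All limits are along the given sequence with the auxiliary constants fixed, and $O(\cdot)$ may depend on those constants. By (2) and (10),
$$\sum_i\mathbb E|m_i|\le(\theta+o(1))\rho n. \tag{11}$$

**1) Random blocks.** Fix $L$ and put $b=\lceil n/L\rceil$. Independently of the system, draw a uniform ordering $\pi$ of the *channel* positions and a uniform offset $t_1\in\{0,\dots,b-1\}$. For $1\le\ell\le L$, set
$$t_\ell=t_1+(\ell-1)b,\qquad B_\ell=\{\pi(t):t_\ell<t\le\min(t_\ell+b,n)\}.$$
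Empty blocks contribute nothing below. Let $W_\ell$ consist of $\pi$, $t_1$ and the outputs preceding $B_\ell$. Define
$$f^\ell=\mathbb E[X_{B_\ell}|S,W_\ell].$$

For each source position $i$, let $G_i^\ell=(S_{\sim i},W_\ell)$ and write
$$f^\ell=\bar f_i^\ell+S_i\Delta_i^\ell,\qquad\bar m_i^\ell=\mathbb E[S_i|G_i^\ell].$$
The vectors $\bar f_i^\ell$ and $\Delta_i^\ell$ are functions of $G_i^\ell$ with entries in $[-1,1]$. We omit indices when they are fixed. Note that $\mathbb E|\bar m_i^\ell|\le\mathbb E|m_i|$ and
$$\mathbb E[S_iX_B|G]=\Delta+\bar m\bar f. \tag{12}$$

**Lemma 3.** $I(S;Z^n)\le\frac{\rho^2}2\big(\sum_\ell\mathbb E\|f^\ell\|^2+2b+o(n)\big)$.

*Proof.* For $0\le t<n$, let $\omega(t)$ be the mean square of $\mathbb E[X_{\pi(t+1)}|S,\pi,Z_{\pi(1)},\dots,Z_{\pi(t)}]$. Replacing $\pi(t+1)$ by a later position does not change this value. By Jensen's inequality, $\omega$ is nondecreasing, with values in $[0,1]$. By (6) and the chain rule,
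$$I(S;Z^n)\le\mathbb E\,\mathrm{KL}(P_{Z^n|S}\|Q^n)=\tfrac{\rho^2}2\sum_t\omega(t)+O(\rho^3n).$$
Monotonicity gives $\sum_\ell\mathbb E\|f^\ell\|^2=\mathbb E\sum_\ell|B_\ell|\omega(t_\ell)\ge\sum_t\omega(t)-2b$. ∎

**Lemma 4.** $\lim_{K\to\infty}\limsup\frac1n\sum_{i,\ell}\mathbb P(\|\Delta_i^\ell\|>K)=0$.

*Proof.* Fix $i$. Starting from $S_{\sim i}$, reveal the pairs $(\pi(t),Z_{\pi(t)})$ one at a time. Let $m(t)$ be the resulting martingale of posterior means of $S_i$. Define $\Delta(t)$ as above, but over all unrevealed positions.

Suppose the next position is $j$, and let $x_j$ be the current conditional mean of $X_j$. Bayes' rule gives
$$m(t+1)-m(t)=\frac{\rho\zeta(Z_j)(1-m(t)^2)\Delta_j(t)}{1+\rho\zeta(Z_j)x_j}.$$
Fix $y>\theta$, and let $t^*$ be the first time that $|m(t)|>y\rho$. Doob's inequality gives $\mathbb P(t^*\le n)\le\mathbb E|m_i|/(y\rho)$.

For small $\rho$, each increment is at most $2A\rho$ in magnitude. Before $t^*$, its conditional variance is at least $\rho^2\|\Delta(t)\|^2/(2n)$. Therefore
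$$\mathbb E\sum_{t<\min(t^*,n)}\|\Delta(t)\|^2\le2n(y+2A)^2.$$
Each $t<n$ is one of the $t_\ell$ with probability $1/b$. Hence
$$\sum_\ell\mathbb P(\|\Delta_i^\ell\|>K)\le L\left(\frac{\mathbb E|m_i|}{y\rho}+\frac{2(y+2A)^2}{K^2}\right).$$
Sum over $i$ and use (11). Then let $K\to\infty$, followed by $y\to\infty$. ∎

**2) The large entries.** Fix $K$ and $\kappa>0$. When $\|\Delta_i^\ell\|\le K$, write $\Delta_i^\ell=s_i^\ell+r_i^\ell$, where $s_i^\ell$ keeps exactly the entries of magnitude at least $\kappa$. Otherwise set $s_i^\ell=r_i^\ell=0$.

**Lemma 5.** $\sum_{i,\ell}\mathbb E\|s_i^\ell\|_1\le(\theta/a+o(1))n$.

*Proof.* Fix $i$. Given $(S_{\sim i},\pi,t_1)$, modify $Z^n$ block by block as follows.

- Evaluate $\Delta^\ell$ at the already modified earlier outputs, and call the result $\Delta'$.
- Mark the first $\lceil9K^2/\kappa^2\rceil$ positions $j\in B_\ell$ with $|\Delta'_j|\ge\kappa/2$, or all of them if there are fewer.
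- Overwrite each marked output by a letter $z_j^*$, chosen by a fixed rule, with $\zeta(z_j^*)\,\mathrm{sign}(\Delta'_j)\le-a$.

The marked set $J$ has bounded size. Changing boundedly many outputs multiplies every posterior probability by $1+O(\rho)$, so $|\Delta'_j-\Delta_j|=O(\rho)$. For small $\rho$, each position with $|\Delta'_j|\ge\kappa/2$ thus has $|\Delta_j|\ge\kappa/3$, and each marked position has $\zeta(z_j^*)\Delta_j\le-a|\Delta_j|$. If $\|\Delta^\ell\|\le K$, the cap excludes no position, so $J$ contains the support of $s^\ell$.

Let $\Phi(z^n)=\prod_{j\in J}Q(z_j)^{-1}$ if the procedure leaves $z^n$ unchanged, and $\Phi(z^n)=0$ otherwise. The procedure never reads the original value at a marked position. So every output of the procedure is a fixed point, and its preimages are exactly the sequences that agree with it off $J$. It follows that
$$\mathbb E[S_i\Phi(Z^n)]=\mathbb E\Big[S_i\prod_{j\in J}\big(1+\rho X_j\zeta(z_j^*)\big)\Big].$$

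The marks and letters in block $\ell$ are functions of $G_i^\ell$. Expanding the product and using (12), the right side is at most
$$\theta\rho-a\rho\sum_\ell\mathbb E\|s_i^\ell\|_1+O(\rho\,\mathbb E|m_i|+\rho^2).$$
Since $\Phi$ is nonnegative and bounded, the left side is $\mathbb E[m_i\Phi]\ge-O(\mathbb E[m_i^-])$. Sum over $i$ and use (10) and (11). ∎

**3) A Gaussian observation.** Fix a block $\ell$ and constants $\tau,\sigma\in(0,1)$. With independent standard Gaussian vectors $N,N'$ indexed by $B$, put
$$T=\tau f+N,\qquad\tilde T=T+\sigma N'.$$
Define the following functions of $t$, which also depend on $(W,S^{i-1})$:
$$v_i(t)=\mathbb E[S_i|\tilde T=t,W,S^{i-1}],\qquad\bar v_i(t)=\mathbb E_{N'}v_i(t+\sigma N'),$$
$$\psi_i(t)=\nabla\bar v_i(t)=\sigma^{-1}\mathbb E_{N'}[v_i(t+\sigma N')N'].$$
Bessel's inequality gives $\|\psi_i\|\le1/\sigma$. The next lemma shows that these gradients do not concentrate in a few directions.

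**Lemma 6.** *Let $\Lambda=\rho^{-1/4}$. There are vectors $\psi_i'(t)$, determined by $(t,W,S^{i-1})$, such that*
$$\|\psi_i'\|\le1/\sigma,\qquad\sum_i\psi_i'\psi_i'^{\top}\preceq\Lambda I,\qquad\sum_i\mathbb E\|\psi_i(T)-\psi_i'(T)\|^2=o(n).$$

*Proof.* Put $R_i=(I+\Lambda^{-1}\sum_{j\le i}\psi_j\psi_j^\top)^{-1}$ and $\psi_i'=R_i\psi_i$. The first claim is immediate. The rank-one inversion formula gives $\psi_i'\psi_i'^\top\preceq\Lambda(R_{i-1}-R_i)$, which telescopes to the second.

At $t=T$, let $\Pi$ project onto the eigenspaces of $\sum_i\psi_i\psi_i^\top$ with eigenvalues above $\sqrt\Lambda$. Its rank is at most $n/(\sigma^2\sqrt\Lambda)=o(n)$. Since $(I-R_i)^2\preceq I-R_k$,
$$\|\psi_i-\psi_i'\|^2\le\|\Pi\psi_i\|^2+\frac1{\sigma^2\sqrt\Lambda}.$$

Reflect the extra noise by setting $T'=T+\sigma(N'-2\Pi N')$. Since $\Pi$ is a function of $(S,W,T)$, the triples $(S,W,T')$ and $(S,W,\tilde T)$ have the same law. Also $\mathbb E\|T'-\tilde T\|^2=o(n)$. By the symmetry of $N'$,
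$$\Pi\psi_i(T)=(2\sigma)^{-1}\mathbb E_{N'}\big[(v_i(\tilde T)-v_i(T'))\Pi N'\big].$$
By Bessel's inequality, it remains to prove
$$\sum_i\mathbb E\big(v_i(\tilde T)-v_i(T')\big)^2=o(n). \tag{13}$$

Let $T''=T'+\varepsilon N''$ with fresh Gaussian noise. Applying (3) to $T''-\tilde T$ gives $I(S;T''|\tilde T,W)=o(n)$. The I-MMSE formula gives
$$I(S;T'|T'',W)=I(S;T'|W)-I(S;T''|W)\le\varepsilon^2n/2.$$
Since $I(S;\tilde T|W)=I(S;T'|W)$, the chain rule also gives $I(S;\tilde T|T'',W)\le\varepsilon^2n/2+o(n)$.

Apply (5) between consecutive members of the list $\tilde T$, $(\tilde T,T'')$, $T''$, $(T',T'')$, always including $W$. The first and last predictors are $v_i(\tilde T)$ and $v_i(T')$. So the sum in (13) is at most $6\varepsilon^2n+o(n)$. Let $\varepsilon\to0$. ∎

**4) The small entries.**

**Lemma 7.** *For fixed $K$, $\ \lim_{\kappa\to0}\limsup\frac1n\sum_i\mathbb E|\psi_i(T)\cdot r_i|=0$.*

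*Proof.* By Lemma 6 and $\|r_i\|\le K$, we may replace $\psi_i$ by $\psi_i'$. Fix $\delta>0$ and an integer $\Gamma$. Assign the positions of $B$ independently and uniformly to $\Gamma$ groups. A subscript $g$ denotes restriction to a group.

Fix $i$, a value of $G=G_i$, and the grouping. For a deterministic vector $\psi$ with $\|\psi\|\le1/\sigma$, let
$$q_\pm(\psi)=\mathbb E\Big[\sum_g(\psi_g\cdot X_g)^2\,\Big|\,G,S_i=\pm1\Big].$$
Call $\psi$ *regular* if both values are at most $\rho^{-1/2}$. Call a group *light* if $\|\psi_g\|\le\delta$.

*A bound for regular vectors.* For each light group, put
$$\chi_g=\mathrm{Im}\prod_{j\in g}\Big(1+\sqrt{-1}\,\frac{\psi_j\zeta(Z_j)}{A\delta}\Big).$$
Then $|\chi_g|\le e^{1/2}<2$. With $\epsilon_g=\mathrm{sign}(\psi_g\cdot\Delta_g)$, the test function
$$\Phi=\prod_{g\text{ light}}(1-\epsilon_g\chi_g/2)$$
takes values in $[0,2^\Gamma]$.

Given $(S,X^n,W)$, the outputs in $B$ are independent, with $\mathbb E\,\zeta(Z_j)=\rho X_j$. So the conditional mean of $\chi_g$ is obtained by replacing $\zeta(Z_j)$ with $\rho X_j$. The resulting product has modulus $1+O(\rho^2)$ and argument $y_g+O(\rho^3)$, where $y_g=\rho\,\psi_g\cdot X_g/(A\delta)$. Its imaginary part is $\sin y_g+O(\rho^2)$. Therefore
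$$\mathbb E[\Phi|S,X^n,W]=1-\frac12\sum_{g\text{ light}}\epsilon_gy_g+O\Big(\rho^2+\sum_{g\text{ light}}y_g^2\Big).$$

For regular $\psi$, we have $|\psi_g\cdot\bar f_g|\le\rho^{-1/4}$. Multiplying by $S_i$ and using (12) gives, for small $\rho$,
$$-2^\Gamma\mathbb E[m_i^-|G]\le\mathbb E[S_i\Phi|G]\le2|\bar m|-\frac\rho{2A\delta}\sum_{g\text{ light}}|\psi_g\cdot\Delta_g|+O(\rho^{3/2}).$$
On the light groups, replacing $\Delta$ by $r$ costs at most $\delta\|s\|_1$. On the other groups, $\sum_g\|\psi_g\|\le1/(\sigma^2\delta)$. Thus every regular $\psi$ satisfies
$$|\psi\cdot r|\le\frac{4A\delta|\bar m|}\rho+\delta\|s\|_1+\frac{\max_g\|r_g\|}{\sigma^2\delta}+O\Big(\frac{\mathbb E[m_i^-|G]}\rho+\sqrt\rho\Big). \tag{14}$$

*Most $\psi_i'(T)$ are regular.* Given $(S,W)$, the vectors $T$ and $X^n$ are independent. By Lemma 6,
$$\sum_i\mathbb E\,q_{S_i}(\psi_i'(T))=\mathbb E\sum_g\sum_i\big(\psi'_{i,g}(T)\cdot X_g\big)^2\le\Lambda n.$$
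Markov's inequality gives $\sum_i\mathbb P\big(q_{S_i}(\psi_i'(T))>\rho^{-1/2}\big)\le\rho^{1/4}n$.

Suppose $\|\Delta\|\le K$ and $|\bar m|\le\frac12$. Given $G$, each value of $S_i$ then has probability at least $\frac14$, and the two Gaussian laws of $T$ have centers at most $2K$ apart. By (4),
$$\mathbb P\big(q_{-S_i}(\psi_i'(T))>\rho^{-1/2}\,\big|\,G\big)\le4e^{2K^2}\,\mathbb P\big(q_{S_i}(\psi_i'(T))>\rho^{-1/2}\,\big|\,G\big)^{1/2}.$$
By (11), $\sum_i\mathbb P(|\bar m_i|>\frac12)=o(n)$. So the expected number of $i$ with $r_i\ne0$ and $\psi_i'(T)$ not regular is $o(n)$. Each such $i$ contributes at most $K/\sigma$.

Finally, averaging over the grouping gives $\mathbb E\sum_g\|r_g\|^4\le\kappa^2K^2+K^4/\Gamma$. By (10), (11), (14) and Lemma 5,
$$\limsup\frac1n\sum_i\mathbb E|\psi_i'(T)\cdot r_i|\le4A\theta\delta+\frac{\theta\delta}a+\frac{(\kappa^2K^2+K^4/\Gamma)^{1/4}}{\sigma^2\delta}.$$
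Let $\Gamma\to\infty$, then $\kappa\to0$, then $\delta\to0$. ∎

**5) Completing the proof.** We bound $I(S;\tilde T|W)$ from both sides.

For the lower bound, note that $\mathbb E[f|\tilde T,W]=\mathbb E[X_B|\tilde T,W]$. By (1), the mean squared norm of this vector is at most
$$2\big(n\ln2-H(X^n|\tilde T,W)\big)\le\tau^2n+o(n).$$
Here we used (3), (10) and $I(X^n;W)=O(\rho^2n)$. The left side of (3) now gives
$$I(S;\tilde T|W)\ge\frac{\tau^2}{2(1+\sigma^2)}\big(\mathbb E\|f\|^2-\tau^2n\big)-o(n). \tag{15}$$

For the upper bound, fix $\lambda\in(0,1)$. The chain rule and two uses of the concavity of the logarithm give
$$\lambda I(S;\tilde T|W)\le\lambda\sum_i\mathbb E\ln(1+S_iv_i(\tilde T))\le\sum_i\mathbb E\ln(1+\lambda S_i\bar v_i(T)). \tag{16}$$
Let $T_i=T-\tau S_ir_i$. Integrating the gradient along the segment from $T$ to $T_i$ and applying (4) gives
$$\mathbb E|\bar v_i(T)-\bar v_i(T_i)|\le e^{K^2/2}\Big(\frac K\sigma\,\mathbb E|\psi_i(T)\cdot r_i|\Big)^{1/2}.$$
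The function $\ln(1+\lambda x)$ is Lipschitz on $[-1,1]$. By Lemma 7, replacing $T$ by $T_i$ in (16) has a per-symbol cost whose $\limsup$ vanishes as $\kappa\to0$.

When $\|\Delta_i\|\le K$, we have $T_i=\tau\bar f_i+\tau S_is_i+N$. Gibbs' inequality, (1), (3) and $\|s_i\|^2\le\|s_i\|_1$ give
$$\begin{aligned}\mathbb E\ln(1+\lambda S_i\bar v_i(T_i))&\le\ln2-H(S_i|T_i,G_i)\\&=\mathbb E\,\varphi(\bar m_i)+I(S_i;T_i|G_i)\\&\le\mathbb E|m_i|+\tfrac{\tau^2}2\mathbb E\|s_i\|_1+\mathbb P(\|\Delta_i\|>K).\end{aligned}$$

Sum over $i$ and $\ell$, and compare with (15). Apply Lemmas 4, 5 and 7, letting $\kappa\to0$ and then $K\to\infty$. This yields
$$\frac\lambda{1+\sigma^2}\Big(\limsup\frac1n\sum_\ell\mathbb E\|f^\ell\|^2-L\tau^2\Big)\le\frac\theta a.$$
The vectors $f^\ell$ do not depend on $\tau$, $\sigma$ or $\lambda$. Let $\tau,\sigma\to0$ and $\lambda\to1$. Lemma 3 then gives
$$\limsup\frac{2I(S;Z^n)}{n\rho^2}\le\frac\theta a+\frac2L.$$
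Letting $L\to\infty$ proves Theorem 3. ∎

## V. Numerical Example

For the BSC, the limiting thresholds for $(\frac12-p)/(\frac12-p_2)$ are as follows.

| Setting | Threshold |
|---|---|
| Scheme O | $1$ |
| Scheme I | $1/\sqrt2\approx0.707$ |
| Best code, random or adaptive order (Scheme II) | $(\sqrt5-1)/2\approx0.618$ |
| Best code, known order | $0$ |

A separate argument shows that the order also matters at some fixed noise levels.

**Proposition 1.** *For the BSC, let $D_0=h(p_2)/(2\ln2)$. If $D_0\le p<\frac12$ and*
$$\ln\frac1{1-p}>\rho^2\ln\frac1{1-2p},$$
*then $D_R<D_K=D_0$.*

*Proof.* We use the entropy form of Bonami's hypercontractive inequality [11], [12]. Let $\bar P$ be the law of $(X^n,Z^n)$ under uniform input. If $\lambda_1,\lambda_2\in(0,1)$ and $(1-\lambda_1)(1-\lambda_2)=\rho^2\lambda_1\lambda_2$, then every law $P$ satisfies
$$\lambda_1\mathrm{KL}(P_{X^n}\|\bar P_{X^n})+\lambda_2\mathrm{KL}(P_{Z^n}\|\bar P_{Z^n})\le\mathrm{KL}(P\|\bar P). \tag{17}$$

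For a known or random order, (2) shows that the distortion $D$ of a reliable code obeys
$$2nD\ln2\le H(S^n|Z^n)\le H(X^n|Z^n)+o(n)\le nh(p_2)+o(n). \tag{18}$$
Together with Lemma 2, this gives $D_K=D_0$.

Suppose $D_R=D_0$, so that (18) is tight up to $o(n)$ for a random order. Tightness of the last inequality means $H(Z^n)=H(X^n)+o(n)$. Then (17) with $\lambda_1=\lambda_2$ gives $H(X^n)=n\ln2-o(n)$.

Tightness of the first inequality forces the posterior means toward $\{0,\pm1\}$, by (1). This holds at all but $o(n)$ steps. So there is a set $\mathcal A$ of size $o(n)$ such that, for uniform $i\notin\mathcal A$, the mean $\mathbb E[S_i|Z^n,S_{\mathcal A}]$ approaches $\{0,\pm1\}$ in probability. Let $F_i$ indicate that this mean exceeds $\frac12$. Along a subsequence, on average over $i$, we have $\mathbb P(F_i=1)\to w\ge\mu$ and $\mathbb P(F_i=1,S_i=-1)\to0$.

Obtain $V^n$ from $F^n$ by keeping each $1$ independently with probability $\varepsilon$. The thinning is memoryless and the source is i.i.d., so
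$$I(V^n;Z^n)\le n\big(h(\varepsilon w)-wh(\varepsilon)\big)+o(n),$$
$$I(V^n;X^n)+o(n)\ge I(V^n;S^n)\ge\sum_iI(V_i;S_i)\ge n\varepsilon w\ln\tfrac1{1-p}-o(n).$$
Also $I(V^n;X^n|Z^n)\le H(S_{\mathcal A})=o(n)$. Applying (17) conditionally on $V^n$ therefore gives
$$\lambda_1I(V^n;X^n)\le(1-\lambda_2)I(V^n;Z^n)+o(n).$$
Let $n\to\infty$, then $\lambda_1\to0$, then $\varepsilon\to0$. Since $h(\varepsilon w)-wh(\varepsilon)=\varepsilon w\ln\frac1w+O(\varepsilon^2)$, we obtain $\ln\frac1{1-p}\le\rho^2\ln\frac1w\le\rho^2\ln\frac1\mu$. This contradicts the hypothesis. ∎

At $p_2=0.3$, we have $D_0\approx0.44065$, and Proposition 1 applies for all $D_0\le p\le0.49$. In the other direction, the distribution in Section IV-B with $w=\mu/\mu_1$ satisfies (8) at $p=0.362$. At that point, perfect secrecy holds against every adaptive order.

## VI. Conclusion

This work has examined causal disclosure in an order unknown to the encoder. For a binary source sent losslessly over a noiseless binary channel, the perfect secrecy threshold against a very noisy eavesdropper is the positive root of $\theta^2+\theta/a=1$. Superposition hybrid coding attains it, so neither further layers nor any other construction can lower it. Random and adaptive orders have the same threshold, and a known order has threshold zero.

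The boundary case $\theta=\theta^*$ and the exact distortion below the threshold are not determined here. The threshold at a fixed noise level, larger alphabets, and noisy main channels also remain open.
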